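# Pivot Blocks in Fast Direct Solvers for the Laplace Double-Layer Equation: Polynomial Bounds for Octree Clusters and Exponential Growth on a Spiral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical direct solvers for boundary integral equations invert the restriction of the operator to each cluster of a tree. We bound these inverses for the double-layer formulation of the interior Laplace Dirichlet problem on smooth, closed, connected curves and surfaces. Let $N$ be the length or area of the boundary in units of its smallest feature. The inverse of the full operator has norm $O(N^2)$. We prove that the restriction to every measurable subset is invertible, with inverse of norm at most $e^{CN}$. For clusters cut out by boxes, the bound is polynomial in $N$ on every geometry. This bound carries over to two-sided Quadrature by Expansion (QBX) matrices and their compressed forms, once the mesh size and the compression error are below fixed powers of $1/N$.

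For clusters that are parameter intervals, exponential behavior does occur, already on the boundary of a strip wound twice around a point. On this curve we exhibit a polynomially conditioned, high-order Gauss–Legendre Nyström matrix of size $n$, with nodes numbered along the curve, on which Gaussian elimination with partial pivoting has growth factor at least $\exp(cn^{1/5})$. All results concern exact arithmetic.

## 1 Introduction

Boundary integral methods lead to dense linear systems whose off-diagonal blocks have low numerical rank. Recursive skeletonization [2–5] exploits this by grouping the unknowns into a tree of clusters and eliminating them from the leaves upward. Fikl and Klöckner [1] coupled such a solver to the QBX method [8] and analyzed its compression error.

Less is known about the elimination. At each cluster the solver inverts, in compressed form, a diagonal block of the matrix. We call it a *pivot block*. It represents the integral equation posed on a piece of the boundary, and its conditioning does not follow from that of the full equation.

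Gillman, Young and Martinsson assume that the pivot blocks are invertible, and remove the assumption for symmetric positive definite matrices [4, Lemma 3.1, Corollary 3.2]. Ho and Greengard note that the elimination may fail or be unstable, and use a pivoted sparse solver instead [5, Section 3.4]. Orthogonal factorizations [6, 7] avoid these blocks. We know of no earlier general bound for the pivot blocks of the double-layer equation.

Clusters are usually either parameter intervals [4] or the boxes of a quadtree or octree [1, 3, 5]. In [1], the second choice is presented as a convenience. We show that the two choices behave very differently. Throughout, the boundary is a smooth, closed, connected curve or surface, and $N$ is its size in units of its smallest feature.

- Every restriction of the Laplace double-layer operator for the interior Dirichlet problem is invertible, with inverse bounded by $e^{CN}$ (Theorem 1).
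- For convex clusters, which include those of a quadtree or octree, the bound is polynomial in $N$. For fine enough meshes and small enough compression error, the scattering-matrix form of the QBX direct solver therefore cannot break down (Corollary 1).
- An arc of a spiral with two turns has a pivot block with inverse of norm at least $e^{cN}$. A torus in three dimensions gives $e^{c\sqrt N}$ (Theorem 2).
- Partial pivoting does not repair the planar example. For a high-order Nyström matrix with its nodes in natural order, the growth factor is at least $\exp(cn^{1/5})$ (Theorem 3).

The last result also bears on dense linear algebra. The classical examples of large growth under partial pivoting that come from applications are two-point boundary value problems [13] and Volterra equations [14]; see [15] for a recent account. Our example is the standard second-kind equation for the Laplacian on a smooth, simply connected domain.

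The proofs are guided by a probabilistic picture. The transposed pivot block describes Brownian motion for which the cluster is a one-way membrane. Diffusions with such membranes were constructed from layer potentials by Portenko [12], and our minimum principle is a form, for rough sets, of the associated maximum principle. An arc that overlaps itself traps the motion for an exponentially long time, while a convex cluster cannot. The proofs themselves use only classical potential theory [10, 11].

Section 2 fixes the notation and the discretization, and Section 3 describes the clusters and the solver. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 states what remains open.

## 2 Preliminaries

### 2.1 Geometry and Layer Potentials

Let $d\in\{2,3\}$, and let $\Sigma\subset\mathbb R^d$ be a smooth, closed, connected hypersurface with interior $\Omega^-$, exterior $\Omega^+$ and exterior normal $\nu$. We choose the unit of length so that
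$$B(x\pm\nu_x,1)\subset\Omega^\pm\qquad\text{for all }x\in\Sigma, \tag{1}$$
and set $N:=|\Sigma|\ge2\pi$. Constants $C,c>0$ depend only on $d$ and on the fixed discretization parameters of Section 2.2.

We use the following standard consequences of (1). For $x,y\in\Sigma$,
$$|(x-y)\cdot\nu_x|\le\tfrac12|x-y|^2,\qquad |\nu_x-\nu_y|\le|x-y|. \tag{2}$$
For $s\le1/4$, the set $\Sigma\cap B(x,s)$ is a graph with area comparable to $s^{d-1}$. The maps $x\mapsto x+t\nu_x$, $|t|\le1/2$, are uniformly bi-Lipschitz. In particular, a subset of $\Sigma$ with fixed separation has at most $CN$ points. Since $\Sigma$ is connected, we may assume $\Sigma\subset B(0,R)$ with $2\le R\le CN$.

Let $G$ be the free-space Green function of $-\Delta$, and let $\mathcal S$ and $\mathcal D$ be the single- and double-layer potentials. With $\omega_d:=|\mathbb S^{d-1}|$, let $K$ be the operator on $\Sigma$ with kernel
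$$k(x,y):=2\nu_y\cdot\nabla_yG(x,y)=\frac{2}{\omega_d}\frac{(x-y)\cdot\nu_y}{|x-y|^d},$$
and let $K'$ be its transpose. By (2), $|k(x,y)|\le C|x-y|^{2-d}$ on $\Sigma\times\Sigma$. Both operators are compact on $L^1$ and $L^\infty$, and map bounded functions to continuous ones. For bounded densities, the jump relations hold almost everywhere:
$$(\mathcal D\sigma)^\pm=\tfrac12(K\sigma\pm\sigma),\qquad \partial_\nu^\pm\mathcal S\phi=\tfrac12(K'\phi\mp\phi). \tag{3}$$

The operator of the interior Dirichlet problem is $A:=I-K$, which is $-2$ times the operator $-\frac12\mathcal I+\mathcal D$ of [1]. Note that $\|A\|\le CN$ and $A1=2$.

For a measurable set $E\subset\Sigma$ of positive measure, the *pivot block* is
$$A_E:=\chi_EA\chi_E\quad\text{on }L^1(E).$$
Densities on $E$ are extended by zero. Unless indicated otherwise, operator norms are $L^1$ norms. Thus $\|A_E^{-1}\|$ is also the $L^\infty$ norm of $(A_E')^{-1}$.

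### 2.2 Quadrature by Expansion (QBX)

Divide $\Sigma$ into elements of diameter at most $h$. Each element carries nodes $x_j$ and positive weights $w_j$, whose sum is the area of the element times $1+O(h)$. The system matrix is
$$\mathbf A_{ij}:=\delta_{ij}-\tilde k(x_i,x_j)w_j,$$
where $\tilde k$ is the two-sided QBX kernel of fixed order $p$ [8]:
$$\tilde k(x_i,y):=\frac12\sum_\pm\sum_{l=0}^p\frac{(\mp r_i)^l}{l!}\,\partial_t^l k(x_i+t\nu_{x_i},y)\Big|_{t=\pm r_i}. \tag{4}$$
The radii satisfy $c_0h\le r_i\le C_0h$ for fixed $c_0,C_0$. For the Laplace kernel, (4) equals the average of the two truncated harmonic expansions. If $d=2$, the kernel $k$ is smooth, and we also allow the plain Nyström matrix with $\tilde k=k$.

Split each element into measurable cells $\Sigma_j$ with areas proportional to the $w_j$. We identify vectors with functions that are constant on cells, so that $\|\boldsymbol\sigma\|=\sum_j|\Sigma_j||\sigma_j|$. Let $K_h$ be the integral operator with kernel $\tilde k(x_i,x_j)w_j/|\Sigma_j|$ on $\Sigma_i\times\Sigma_j$. Then $\mathbf A$ is the restriction of $I-K_h$ to such functions.

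**Lemma 1.** *If $h\le c$, then $\|K_h-K\|\le CN\sqrt h$.*

The proof is in Appendix A. It uses the cancellation between the two sides in (4), which Wind-Andersen [9] used to prove norm convergence with exactly integrated coefficients.

## 3 Schemes for Clustering and Block Elimination

### 3.1 Cluster Construction

A cluster is an index set $\tau$, with associated piece of boundary $E_\tau:=\bigcup_{j\in\tau}\Sigma_j$.

**Definition 1 (Convex Cluster).** A set $E\subset\Sigma$ is a *convex cluster* if for every $x\in\Sigma\setminus E$ there is a unit vector $e$ such that
$$(y-x)\cdot e\le\tfrac18\qquad\text{for all }y\in E.$$

In other words, the rest of the boundary does not reach deeper than $1/8$ into the convex hull of $E$.

As in [1], let $\tau$ consist of the nodes of all elements whose centroids lie in a box $Q$ of a quadtree or octree. If $x\notin E_\tau$, the centroid of its element is separated from $Q$ by a hyperplane with some normal $e$. Hence $(y-x)\cdot e\le2h$ for all $y\in E_\tau$, and $E_\tau$ is a convex cluster when $h\le1/16$.

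### 3.2 Recursive Solver

Let $\mathbf A_\epsilon$ be a hierarchically semi-separable approximation of $\mathbf A$. For a cluster $\tau$ with children $\alpha$, it has the form
$$(\mathbf A_\epsilon)_{\tau\tau}=\mathbf D+\mathcal L\mathbf S\mathcal R,$$
where $\mathbf D$, $\mathcal L$ and $\mathcal R$ are block diagonal with blocks $(\mathbf A_\epsilon)_{\alpha\alpha}$, $\mathcal L_\alpha$ and $\mathcal R_\alpha$. The interpolation matrices are nested: $\mathcal L_\tau=\mathcal L\mathbf L_\tau$ and $\mathcal R_\tau=\mathbf R_\tau\mathcal R$.

We use the scattering-matrix form of the solver [3, 16]. It computes $\mathbf Z_\tau:=\mathcal R_\tau(\mathbf A_\epsilon)_{\tau\tau}^{-1}\mathcal L_\tau$ directly at the leaves, and otherwise from
$$\mathbf Z:=\operatorname{diag}(\mathbf Z_\alpha),\qquad \mathbf X_\tau:=\mathbf I+\mathbf Z\mathbf S,\qquad \mathbf Z_\tau=\mathbf R_\tau\mathbf X_\tau^{-1}\mathbf Z\mathbf L_\tau. \tag{5}$$
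By the Woodbury formula, the inverses of the leaf blocks and of the $\mathbf X_\tau$ also suffice to solve the system.

We give skeleton vectors a weighted $\ell^1$ norm, and let $\Gamma$ bound the norms of all $\mathcal L_\tau$, $\mathcal R_\tau$ and $\mathbf S$. The form of the solver in [1, 4] additionally inverts the matrices $\mathbf Z_\tau$. That step is not needed in (5), and we make no claim about it.

## 4 Estimates of Pivot Block Conditioning

**Theorem 1.** *Let $\Sigma$ be as in Section 2.1, and let $E\subset\Sigma$ have positive measure.*

*(a) The operator $A_E$ is invertible, and $\|A_E^{-1}\|\le e^{CN}$.*

*(b) The full operator satisfies $\|A^{-1}\|\le CN^2$.*

*(c) If $E$ is a convex cluster, then*
$$\|A_E^{-1}\|\le CN^d\log N\,\|A^{-1}\|\le CN^{d+3}.$$

**Corollary 1.** *Let $\mathbf A$ be as in Section 2.2 with $h\le cN^{-2d-8}$, and use the quadtree or octree clusters of Section 3.1. Assume that $\|\mathbf A-\mathbf A_\epsilon\|\le\epsilon\le cN^{-d-3}$. Then the recursion (5) does not break down. With $\Theta:=CN^{d+3}$, all clusters satisfy*
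$$\|(\mathbf A_\epsilon)_{\tau\tau}^{-1}\|\le\Theta,\qquad\|\mathbf Z_\tau\|\le\Gamma^2\Theta,\qquad\|\mathbf X_\tau^{\pm1}\|\le1+\Gamma^3\Theta,$$
*and the solution of the compressed system has relative error at most $\Theta\epsilon$.*

**Corollary 2.** *Let $\mathbf A$ and $h$ be as in Corollary 1, and sort the nodes by one Cartesian coordinate. Then Gaussian elimination without pivoting runs to completion, and all its Schur complements have norm at most $CN^{d+5}$.*

**Remark 1.** The choice of $L^1$ is not essential. Splitting the kernel at a small fixed distance shows that $A_E\sigma=f$ implies $\|\sigma\|_\infty\le2\|f\|_\infty+C\|\sigma\|_1$, and likewise for $A_E'$. By duality and interpolation, the norm of $A_E^{-1}$ on any Lebesgue space agrees with its $L^1$ norm up to a factor $CN$.

Theorem 1 is proved in Sections 4.1–4.3, and the corollaries in Section 4.4.

### 4.1 A Minimum Principle

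An *$E$-potential* on an open set $O$ is a function $v=\mathcal S\phi+H$, where $\phi$ is bounded and vanishes off $E$, and $H$ is superharmonic in $O$ and $C^2$ near $\Sigma$. We define
$$q:=K'\phi+2\partial_\nu H\quad\text{on }\Sigma\cap O,\qquad Fv:=\phi-q\quad\text{on }E\cap O.$$
The function $q$ is continuous. By (3), it is the sum of the two normal derivatives of $v$, and $Fv=-2\partial_\nu^+v$. In particular, $F\mathcal S\phi=A_E'\phi$.

**Lemma 2.** *Let $v$ be an $E$-potential on $O$ with $Fv\ge0$ almost everywhere.*

*(a) If $v$ has a local minimum at $x_0\in\Sigma\cap O$, then $v$ is constant on a small ball in $\Omega^+$ tangent to $\Sigma$ at $x_0$.*

*(b) If $\Sigma\cup\Omega^-\subset O$, the set $O\cap\Omega^+$ is connected, and $v$ attains its infimum in $O$, then $v$ is constant on $O\cap\Omega^+$.*

*Proof.* Write $\nu_0=\nu_{x_0}$, $s=|y-x_0|$ and $z=x_0\pm t\nu_0$. By (2), $|z-y|^2=(s^2+t^2)(1+O(t))$ for $y\in\Sigma$. Hence
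$$2\nu_0\cdot\nabla_zG(z,y)=k(y,x_0)\frac{s^d}{|z-y|^d}\mp p_t(y)(1+O(t)),\qquad p_t(y):=\frac{2}{\omega_d}\frac{t}{(s^2+t^2)^{d/2}}.$$
The $p_t$ form a positive approximate identity at $x_0$. Dominated convergence gives
$$2\nu_0\cdot\nabla v(x_0\pm t\nu_0)=q(x_0)\mp\int_\Sigma p_t\phi\,dS+o(1),\qquad t\downarrow0. \tag{6}$$
We have $\phi\ge q$ on $E$ and $\phi=0$ off $E$. Thus $\phi\ge\min(q,0)$, and
$$\liminf_{t\downarrow0}\int_\Sigma p_t\phi\,dS\ge\min(q(x_0),0).$$

If $q(x_0)>0$, the lower sign in (6) gives $v(x_0-t\nu_0)<v(x_0)$ for small $t$, which is impossible. So $q(x_0)\le0$, and the upper sign gives $v(x_0+t\nu_0)\le v(x_0)+o(t)$. Hopf's lemma [11, Lemma 3.4] and the strong minimum principle now prove (a).

For (b), a minimum in $\Omega^-$ is also attained on $\Sigma$. A minimum on $\Sigma$ is also attained in $\Omega^+$, by (a). The strong minimum principle in $O\cap\Omega^+$ finishes the proof. ∎

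Invertibility follows at once. Suppose $A_E'\phi=0$ with $\phi$ bounded. At infinity, $v=\mathcal S\phi$ tends to $0$ or $\pm\infty$, so $v$ or $-v$ attains its infimum. By Lemma 2, $v$ is constant on $\Omega^+$, hence on $\Sigma$ and on $\Omega^-$. Therefore $\phi=0$, and the Fredholm alternative applies.

### 4.2 Local Estimates

Set $r_0:=1/64$.

**Lemma 3.** *Let $x_0\in\Sigma$ and $b:=B(x_0,r_0)$. Let $v$ be an $E$-potential on $b$ with $H$ harmonic and $|Fv|\le1$. Then*
$$\big\||q|+|\phi|\big\|_{L^\infty(\Sigma\cap B(x_0,r_0/2))}+\|v\|_{C^{1/2}(B(x_0,r_0/8))}\le C\big(1+\|v\|_{L^1(b)}\big).$$

*Proof.* Let $x\in\Sigma$ and $B(x,s)\subset b$. Take a standard cutoff $\chi$ supported in $B(x,s)$ and equal to one on $B(x,s/2)$. Then
$$-\Delta(\chi v)=\chi\phi\,dS-2\nabla\cdot(v\nabla\chi)+v\Delta\chi.$$
Convolving with $G$ gives $v=\mathcal S[\chi\phi]+H_1$ on $B(x,s/4)$, where $H_1$ is harmonic and $|\nabla H_1|\le Cs^{-d-1}\|v\|_{L^1(b)}$. Since $|\phi|\le1+|q|$,
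$$|q(x)|\le C_1s\Big(1+\sup_{\Sigma\cap B(x,s)}|q|\Big)+Cs^{-d-1}\|v\|_{L^1(b)}.$$

Fix $s_0\le r_0/8$ with $C_1s_0\le2^{-d-2}$. Put $s_j=2^{-j}s_0$, $\rho_0=r_0/2$ and $\rho_{j+1}=\rho_j+s_j$. The suprema $Q_j$ of $|q|$ on $\Sigma\cap B(x_0,\rho_j)$ form a bounded sequence, and
$$Q_j\le2^{-d-2}(1+Q_{j+1})+C2^{(d+1)j}\|v\|_{L^1(b)}.$$
Iteration bounds $Q_0$, and hence $\phi$.

For the Hölder norm, use the same representation with $x=x_0$ and $s=r_0/2$. The single-layer potential of a bounded density on a uniformly Lipschitz graph is uniformly $C^{1/2}$. ∎

**Lemma 4.** *Fix a sign, and let $U\ge0$ be harmonic in $\Omega^\pm$. If $x_0\in\Sigma$ and $|z-(x_0\pm\frac12\nu_{x_0})|\le\frac14$, then*
$$\int_{\Sigma\cap B(x_0,1/32)}U(x\pm t\nu_x)\,dS_x\le CU(z),\qquad0<t\le\tfrac1{16}.$$
*The same bound holds for the boundary values $U^\pm$, when these exist almost everywhere.*

*Proof.* Represent $U(z)$ by the Poisson integral over the domain $\{y\in\Omega^\pm:\operatorname{dist}(y,\Sigma)>t\}$, truncated by a large ball in the exterior case. This domain contains the ball $B(x\pm\nu_x,1-t)$, which touches its boundary at $x\pm t\nu_x$. By domain monotonicity of Green functions, the Poisson kernel of the domain at that point dominates that of the ball.

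For $|x-x_0|\le1/32$, (2) gives $|z-(x\pm\nu_x)|\le13/16$. The ball has radius at least $15/16$, so its Poisson kernel at $z$ is at least $c$. The last statement follows from Fatou's lemma. ∎

### 4.3 Global Bounds from a Positive Density

Let $\mathcal B:=B(0,100R)$, and let $G_{\mathcal B}$ be its Dirichlet Green function. A subscript $\mathcal B$ marks potentials and operators built from $G_{\mathcal B}$ instead of $G$. Thus $F\mathcal S_{\mathcal B}\phi=A'_{\mathcal B,E}\phi$.

By Lemma 2, an $E$-potential on $\mathcal B$ with $Fv\ge0$ that is continuous at $\partial\mathcal B$ is bounded below by its minimum on $\partial\mathcal B$. It follows that $A'_{\mathcal B,E}$ is injective. By the Fredholm alternative, $A'_{\mathcal B,E}$ and $A_{\mathcal B,E}$ are invertible on $L^\infty(E)$.

Let $v_E=\mathcal S_{\mathcal B}\phi$ solve $Fv_E=1$. Then $v_E\ge0$, and its maximum $m_E$ is attained on $\Sigma$.

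**Lemma 5.** $\|A_E^{-1}\|\le C(1+m_E)$.

*Proof.* Let $A_E'\phi=f$ with $|f|\le1$, and set $v=\mathcal S\phi$. The minimum principle for $v_E\pm v$ gives
$$\operatorname{osc}_{\mathcal B}v\le\operatorname{osc}_{\partial\mathcal B}v+2m_E.$$
Outside $B(0,R)$, the function $v$ is the sum of a radial function and the exterior Poisson integral of its mean-free part on $|x|=R$. The explicit Poisson kernel gives $\operatorname{osc}_{\partial\mathcal B}v\le\frac12\operatorname{osc}_{\mathcal B}v$. So $\operatorname{osc}_{\mathcal B}v\le4m_E$. Now apply Lemma 3 to $v-v(x_0)$ at each $x_0\in\Sigma$. ∎

The next lemma is the main step. It bounds the field of a suitable density from below, independently of $E$.

**Lemma 6.** *Let $x_0\in\Sigma$, $b=B(x_0,r_0)$ and $M=C\log N$. There is a bounded density $\sigma\ge0$ on $E$ such that, with $U:=\mathcal D\sigma+M$,*

*(a) $\|v_E\|_{L^1(b)}=\frac12\|\sigma\|_{L^1}$;*

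*(b) $U\ge0$ on $\mathbb R^d\setminus\overline E$, and $U\le CM$ for $|x|\ge2R$;*

*(c) $U^-\le2M$ on $E$.*

*Proof.* Put $\psi:=\int_bG_{\mathcal B}(\cdot,y)\,dy$ and $\sigma:=2A_{\mathcal B,E}^{-1}\psi$. For every bounded $\phi$ on $E$,
$$\int_b\mathcal S_{\mathcal B}\phi=\int_E\psi\phi\,dS=\frac12\int_E\sigma\,A'_{\mathcal B,E}\phi\,dS. \tag{7}$$
The left side is nonnegative whenever $A'_{\mathcal B,E}\phi\ge0$. Hence $\sigma\ge0$, and the choice $A'_{\mathcal B,E}\phi=1$ gives (a).

Let $u:=\psi+\mathcal D_{\mathcal B}\sigma$. By (3), $u^-=0$ on $E$. We claim that $u\ge0$. Fix $x\in\mathcal B\setminus\Sigma$ and solve $A'_{\mathcal B,E}\phi=2\partial_\nu G_{\mathcal B}(x,\cdot)$. Then
$$V:=G_{\mathcal B}(x,\cdot)+\mathcal S_{\mathcal B}\phi$$
is an $E$-potential with $FV=0$ that vanishes on $\partial\mathcal B$. So $V\ge0$. By (7), $u(x)=\int_bV\ge0$.

Extend $u$ by zero outside $\mathcal B$, and let $\omega\ge0$ be its inward normal derivative on $\partial\mathcal B$. Since $u$ has compact support, $u=G*(-\Delta u)$ and $\Delta u$ has total mass zero. Explicitly,
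$$u=\mathcal D\sigma+\int_bG(\cdot,y)\,dy-\int_{\partial\mathcal B}G(\cdot,y)\,\omega(y)\,dS_y,\qquad\int_{\partial\mathcal B}\omega\,dS=|b|.$$
On $\overline{B(0,2R)}$, the last two terms in the formula for $u$ are together at most $M$ in absolute value. This proves (c), and shows that $U\ge0$ on that ball.

Finally, $\mathcal D\sigma$ is harmonic off $\overline E$ and is $O(|x|^{1-d})$ at infinity. Thus $U\ge0$ also outside the ball, and the mean of $U$ over $|x|=2R$ is $M$. Harnack's inequality on this sphere and the maximum principle outside it complete (b). ∎

*Proof of Theorem 1.* Apply Lemma 3 at a maximum point $x_0\in\Sigma$ of $v_E$. With Lemmas 5 and 6, this gives
$$\|A_E^{-1}\|\le C\big(1+\|\sigma\|_{L^1}\big), \tag{8}$$
where $\sigma$ is the density associated with $x_0$. By (3),
$$U^+-U^-=\sigma\ge0,\qquad A\sigma=2(M-U^-)\qquad\text{on }\Sigma. \tag{9}$$

*Chains.* Every point $y_0$ of the parallel surface $\{x+\frac12\nu_x\}$ begins a chain $y_0,\dots,y_J$ in $\Omega^+$ with the following properties:

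- $J\le CN$ and $|y_J|=50R$;
- $|y_{j+1}-y_j|\le1/8$ and $\operatorname{dist}(y_j,\Sigma)\ge1/2$;
- the balls $B(y_j,1/4)$ have bounded overlap.

Indeed, follow a simple path in a maximal $1/32$-separated subset of the connected parallel surface to its point farthest from the origin. Then move radially outward.

*Part (a).* Harnack's inequality along a chain gives $U\le e^{CN}$ on the parallel surface. By (9) and Lemma 4,
$$\|\sigma\|_{L^1}\le\int_\Sigma U^+\,dS\le CNe^{CN}.$$
Insert this in (8).

*Part (b).* Write $v=v_\Sigma$ and $m=m_\Sigma$, and assume $m\ge1$. Since $\partial_\nu^+v=-1/2$, Green's identity gives
$$\mathcal E:=\int_{\mathcal B\cap\Omega^+}|\nabla v|^2=\frac12\int_\Sigma v\,dS\le Nm.$$
Let $v(x_0)=m$. By the Hölder bound in Lemma 3, $v(x_0+\delta\nu_{x_0})\ge m/2$ for a small constant $\delta$. Comparison with a radial harmonic function gives $v\le m/4$ on $|x|=50R$.

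Interior estimates bound the change of $v$ between $x_0+\delta\nu_{x_0}$ and $y_0=x_0+\frac12\nu_{x_0}$ by $C\sqrt{\mathcal E}$. Along the chain from $y_0$, they give
$$|v(y_{j+1})-v(y_j)|\le C\|\nabla v\|_{L^2(B(y_j,1/4))}.$$
By the Cauchy–Schwarz inequality, $m/4\le C\sqrt{N\mathcal E}\le CN\sqrt m$. Hence $m\le CN^2$, and Lemma 5 applies.

*Part (c).* Let $x\in\Sigma\setminus E$, and let $e$ be given by Definition 1. Choose the sign so that $\pm\nu_x\cdot e\ge0$, and put
$$z:=x\pm\tfrac12\nu_x+\tfrac14e,\qquad z_*:=z+4Re.$$
The ball $B(z_*,4R+\frac18)$ does not meet $\overline E$, and $|z_*|\ge2R$. Harnack's inequality in this ball and Lemma 6(b) give $U(z)\le CR^{d-1}M$. Since $U^-\le U^+$, Lemma 4 gives, for either sign,
$$\int_{\Sigma\cap B(x,1/32)}U^-\,dS\le CR^{d-1}M.$$
At most $CN$ such balls cover $\Sigma\setminus E$. Together with Lemma 6(c), this yields $\int_\Sigma U^-\,dS\le CN^d\log N$. By (9),
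$$\|\sigma\|_{L^1}\le\|A^{-1}\|\,\|A\sigma\|_{L^1}\le CN^d\log N\,\|A^{-1}\|.$$
The result follows from (8), since $\|A^{-1}\|\ge1/2$. ∎

### 4.4 Discrete Bounds

*Proof of Corollaries 1 and 2.* Suppose $E=E_\tau$ is a convex cluster. By Lemma 1, Theorem 1(c) and the condition on $h$,
$$\|K_h-K\|\,\|A_E^{-1}\|\le\tfrac12.$$
Hence $I-\chi_EK_h\chi_E$ has an inverse of norm at most $CN^{d+3}$. So does its restriction $\mathbf A_{\tau\tau}$ to the functions that are constant on cells. A second Neumann series gives the bound for $(\mathbf A_\epsilon)_{\tau\tau}$.

The bounds for $\mathbf Z_\tau$ and $\mathbf X_\tau$ follow from their definitions. For the inverse, the identity $\mathbf X_\tau\mathcal R=\mathcal R\mathbf D^{-1}(\mathbf A_\epsilon)_{\tau\tau}$ gives
$$\mathbf X_\tau^{-1}=\mathbf I-\mathcal R(\mathbf A_\epsilon)_{\tau\tau}^{-1}\mathcal L\mathbf S.$$
The error bound follows from $\boldsymbol\sigma_\epsilon-\boldsymbol\sigma=\mathbf A_\epsilon^{-1}(\mathbf A-\mathbf A_\epsilon)\boldsymbol\sigma$.

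If the nodes are sorted along a direction $e$, every leading index set satisfies Definition 1 with that $e$. Its Schur complement therefore exists and has norm at most $\|\mathbf A\|+\|\mathbf A\|^2\Theta\le CN^{d+5}$. ∎

## 5 Results on a Spiral Geometry

Identify $\mathbb R^2$ with $\mathbb C$. Fix $g:=20$, let $L$ be large, and define
$$\sin\theta:=\frac{g}{2\pi L},\qquad\ell:=2\pi L\cos\theta,\qquad\lambda:=-\sin\theta+i\cos\theta,$$
with $\theta$ small and positive. We use the conformal coordinates
$$\Phi(s,t):=L\exp\big(\lambda(s+it)/L\big),\qquad\gamma(s):=\Phi(s,0).$$
They satisfy
$$\Phi(s,t+g)=\Phi(s+\ell,t),\qquad|\Phi(s,t)|=Le^{-(s\sin\theta+t\cos\theta)/L}. \tag{10}$$
The curve $\gamma$ is a logarithmic spiral that winds inward. One turn has parameter length $\ell$, and successive turns are about $g$ apart. For $|s|\le3\ell$ and $|t|\le2g$, the scale factor of $\Phi$ is $1+O(1/L)$.

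Complete the rectangle $[-g,2\ell+g]\times[-g/2,0]$ to a smooth convex region by two fixed end caps of curvature at most $1/4$. Let $\Omega^-$ be the image of its interior under $\Phi$. This is a strip wound twice around the origin. For large $L$, its boundary $\Sigma$ satisfies (1), and $N\asymp L$. The inner edge of the strip lies on $\gamma$, and the exterior normal there points toward increasing $t$, that is, toward the center. Set
$$E_T:=\gamma([0,T]),\qquad E:=E_{2\ell}.$$

**Theorem 2.** *For large $L$, the arc $E$ satisfies $\|A_E^{-1}\|\ge e^{cL}$. The same bound holds in three dimensions for the torus and the annular patch obtained by rotating $\Sigma$ and $E$ about a line in their plane at distance $3L$ from the origin. In that case $N\asymp L^2$.*

Thus Theorem 1(a) is sharp in the plane, up to the constant in the exponent.

For the discrete result, divide $E$ into $J=\lceil C_2L^4\rceil$ panels of equal parameter length, where $C_2$ is a sufficiently large constant. Divide the rest of $\Sigma$ into $J$ panels of equal arc length. Use $\lceil L\rceil$ Gauss–Legendre nodes on each panel. Number the nodes consecutively along the curve, starting at $\gamma(0)$ in the direction of increasing $s$. There are $n\asymp L^5$ nodes, and the first half $\tau$ of the indices lies on $E$.

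The *growth factor* of an elimination is the largest absolute entry of any of its Schur complements, divided by the largest absolute entry of the matrix.

**Theorem 3.** *For large $L$, the Nyström matrix $\mathbf A_{ij}=\delta_{ij}-k(x_i,x_j)w_j$ on this curve has the following properties.*

*(a) Its condition number satisfies $\|\mathbf A\|\,\|\mathbf A^{-1}\|\le CL^3$.*

*(b) Its leading half satisfies $\|\mathbf A_{\tau\tau}^{-1}\|\ge e^{cL}$.*

*(c) In exact arithmetic, Gaussian elimination with partial pivoting makes no interchange during its first $n/2$ steps, and its growth factor is at least $\exp(cn^{1/5})$.*

### 5.1 The Inverse of the Pivot Block

*Proof of Theorem 2.* Let $A_E'\phi=1$ and $v=\mathcal S\phi$. We show that $v$ has exponentially large oscillation. In three dimensions $v$ is axisymmetric, and we work in a meridian plane with coordinate $z$.

Consider the sets
$$\mathcal U:=\{0\}\cup\Phi\big((0,\infty)\times(0,g]\big),\qquad\mathcal C:=\Phi\big((0,\ell)\times(0,g)\big).$$
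The open set $\mathcal U$ is bounded by the first turn of $E$ and by the *mouth* $\Phi(\{0\}\times[0,g])$. The channel $\mathcal C\subset\mathcal U$ lies between the two turns. It touches the first turn from the exterior side and the second turn from the interior side.

Let $\beta:=\pi/(6g)$. Let $\chi\ge0$ be a smooth cutoff with bounded derivatives, equal to $1$ for $s\le\ell-2$ and to $0$ for $s\ge\ell-1$. Define
$$W:=\chi(s)e^{-\beta s}\cos(2\beta t)\quad\text{on }\mathcal C,\qquad W:=0\quad\text{on the rest of }\mathcal U\setminus E.$$
Then $W\ge0$ is smooth on $\mathcal U\setminus E$. In $\mathcal C$ we have $\cos(2\beta t)\ge1/2$.

Where $\chi=1$, we have $W_{ss}+W_{tt}=-3\beta^2W$. In three dimensions the Laplacian has an additional term of size $O(W/L)$, which does not change the sign for large $L$. In both cases,
$$\Delta W\le Ce^{-\beta\ell}\quad\text{on }\mathcal U\setminus E,\qquad\Delta|z|^2\ge2\quad\text{on }\mathcal U.$$
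Choose $\eta=c/L$ so that $\eta\,|\partial_\nu|z|^2|\le1/4$ on $E$. Then choose $\Lambda=c'e^{\beta\ell}/L$ so that
$$V:=v+\Lambda W-\eta|z|^2$$
satisfies $\Delta V<0$ on $\mathcal U\setminus E$.

Take a convergent minimizing sequence for $V$ in $\mathcal U\setminus E$. We rule out all of its possible limits but one.

1. The limit is not in $\mathcal U\setminus E$, since $\Delta V<0$.
2. The limit is not the tip $\gamma(2\ell)$. Near the tip $W=0$ and $FV\ge1/2$, so Lemma 2(a) would contradict $\Delta V<0$.
3. The sequence does not approach $\gamma(s)$, $0<s<2\ell$, from the exterior side. There $\phi=1+K'\phi$ is continuous, so (6) gives $\partial_\nu^+v=-1/2$. Also $\partial_\nu^+W=0$. Hence $\partial_\nu^+V\le-1/4$, and $V$ takes smaller values nearby.
4. The sequence does not approach $\gamma(s)$, $\ell<s<2\ell$, from the interior side. The limit of $V$ from the exterior side is no larger, because $W=0$ there, and case 3 applies.

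The sequence therefore approaches the mouth from inside $\mathcal C$, where $W$ has limits at least $1/2$. It follows that
$$v(0)=V(0)\ge\min_{\overline{\mathcal U}}v+\Lambda/2-CL.$$
On the other hand, $|v|\le CN\log N\,\|\phi\|_\infty$ on $\overline{\mathcal U}$. Since $\ell\asymp L$, we obtain $\|A_E^{-1}\|\ge\|\phi\|_\infty\ge e^{cL}$. ∎

**Remark 2.** In the plane, the proof also works with $\cos(\beta t)$ in place of $\cos(2\beta t)$, for any fixed $\beta<\pi/(2g)$. It gives $\|A_E^{-1}\|\ge c_\beta e^{\beta\ell}/(L^2\log L)$. The exponent thus comes arbitrarily close to $\pi^2$ times the ratio of radius to pitch. This suggests an effect on moderately tight spirals, but we have not tested it numerically.

### 5.2 Columns Next to the Eliminated Arc

From here on $d=2$, so $|k|\le1/(2\pi)$. For $0\le T\le2\ell$, define on $C(\Sigma)$
$$\mathsf K\sigma(x):=\int_{E_T}k(x,z)\sigma(z)\,dS_z,\qquad k_T(\cdot,y):=(I-\mathsf K)^{-1}k(\cdot,y).$$
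Equivalently,
$$k_T(\cdot,y)=k(\cdot,y)+\mathsf KA_{E_T}^{-1}k(\cdot,y).$$
This is the kernel of the Schur complement after $E_T$ has been eliminated. Partial pivoting inspects only the next column, and the following lemma shows that this column stays small.

**Lemma 7.** *If $y=\gamma(s)$ with $T\le s\le T+1/4$, then $|k_T(x,y)|\le CL^2\log L$ for all $x\in\Sigma$.*

*Proof.* The case $T=0$ is trivial. Let $A_{E_T}'\phi=f$ with $|f|\le1$. Since
$$\int_{E_T}f\,A_{E_T}^{-1}k(\cdot,y)\,dS=K'\phi(y),$$
it suffices by duality to show that $|K'\phi(y)|\le CL^2\log L$.

Replacing $\phi$ by $-\phi$ if necessary, assume $\int\phi\,dS\ge0$. Then $v=\mathcal S\phi$ is bounded above. It is harmonic off $E_T$ in the plane, so its supremum is attained on $E_T$. Put $w:=\max v-v\ge0$.

By (10), $F(L\log|z|)=2L\cos\theta/|z|\ge1$ on $E_T$. Hence $L\log|z|-v$ is an $E_T$-potential on $\{|z|>1\}$ with $F\ge0$, and it tends to $+\infty$ at infinity. By Lemma 2(b), its minimum over $\{|z|\ge1\}$ is attained on the unit circle. Since $|z|\le L$ on $E_T$, we conclude that
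$$\min_{|z|=1}w\le L\log L.$$

The function $w$ is harmonic in the disk $|z|<|\gamma(T)|$, whose radius is at least $L/2$. Harnack's inequality gives $w(0)\le CL\log L$.

Let $z^\pm:=y\pm\frac12\nu_y$. For large $L$, we have $|z^+|\le|\gamma(T)|-1/4$. Harnack's inequality in the same disk gives $w(z^+)\le CL^2\log L$. The half circle about $y$ from $z^+$ to $z^-$ that passes ahead of the tip stays at distance at least $1/4$ from $E_T$. Therefore $w(z^-)\le Cw(z^+)$.

Apply Lemma 4 on both sides of $\Sigma$ and integrate over $t$. This gives $\|w\|_{L^1(B(y,r_0))}\le CL^2\log L$. Lemma 3, applied to $-w$, then bounds $q(y)=K'\phi(y)$. ∎

### 5.3 Growth under Partial Pivoting

*Proof of Theorem 3.* The panels have length $h\asymp L^{-3}/C_2$.

*Conditioning.* The curvature of $\Sigma$ and its derivative are bounded uniformly in $L$, so $k$ is uniformly Lipschitz in arc length. Thus Lemma 1 improves to $\|K_h-K\|\le CNh$. For large $C_2$, Theorem 1(b) and a Neumann series give
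$$\|\mathbf A^{-1}\|\le CL^2. \tag{11}$$
Since $\|\mathbf A\|\le CL$, this proves (a).

*Quadrature error.* For $x,y\in\Sigma$ and $s_0\in[0,2\ell]$, the function
$$s\longmapsto k(x,\gamma(s))\,|\gamma'(s)|\,k(\gamma(s),y)$$
extends to a uniformly bounded holomorphic function on $|s-s_0|\le1/4$. To see this, write
$$k(x,\gamma(s))|\gamma'(s)|=\frac1\pi\operatorname{Im}\frac{\gamma'(s)}{\gamma(s)-x},\qquad k(\gamma(s),y)=\frac1\pi\operatorname{Re}\frac{\nu_y}{\gamma(s)-y},$$
and continue $\gamma$ and $\bar\gamma$ as entire functions. The claim for the first factor is clear if $|x-\gamma(s_0)|\ge1$. Otherwise $x=\gamma(s')$ with $|s'-s_0|\le2$, and
$$\frac{\gamma'(s)}{\gamma(s)-\gamma(s')}=\frac{\lambda/L}{1-e^{\lambda(s'-s)/L}}=\frac1{s-s'}+O(1/L).$$
The remainder is holomorphic, and the pole cancels in the imaginary part. The second factor is treated in the same way.

Now let $E_T$ be a union of panels, and let $\mathsf K_h\sigma:=\sum_{x_j\in E_T}k(\cdot,x_j)w_j\sigma(x_j)$. The Gauss rule is exact to degree $2\lceil L\rceil-1$, so for large $L$,
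$$\sup_{y\in\Sigma}\|(\mathsf K-\mathsf K_h)k(\cdot,y)\|_\infty\le CN(Ch)^{2L}\le L^{-L}. \tag{12}$$

*Comparison of Schur complements.* In this step, norms are taken on $C(\Sigma)$. Theorem 1(a) gives $\|(I-\mathsf K)^{-1}\|\le e^{CL}$. By (12), both $(\mathsf K-\mathsf K_h)\mathsf K$ and $(\mathsf K-\mathsf K_h)\mathsf K_h$ have norm at most $CL^{1-L}$. The classical Nyström identity [10]
$$\big(I+(I-\mathsf K)^{-1}\mathsf K_h\big)(I-\mathsf K_h)=I+(I-\mathsf K)^{-1}(\mathsf K-\mathsf K_h)\mathsf K_h$$
then shows that $I-\mathsf K_h$ is invertible, with inverse bounded by $e^{CL}$.

Define $k_T^h(\cdot,y):=(I-\mathsf K_h)^{-1}k(\cdot,y)$. Since $k_T=k+\mathsf Kk_T$, we obtain
$$|k_T^h-k_T|=\big|(I-\mathsf K_h)^{-1}(\mathsf K_h-\mathsf K)k_T\big|\le e^{CL}L^{-L}\le1. \tag{13}$$
The Schur complement of $\mathbf A$ after elimination of the nodes on $E_T$ has entries $\delta_{ij}-k_T^h(x_i,x_j)w_j$.

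*No interchanges.* Suppose that the nodes on $E_T$, $T<2\ell$, have been eliminated without interchanges. Write the current Schur complement as $\delta_{ij}-\kappa_{ij}w_j$. By Lemma 7 and (13),
$$|\kappa_{ij}|\le P_0:=CL^2\log L$$
for all remaining rows $i$ and all columns $j$ in the next panel.

Eliminating a node $a$ of this panel replaces $\kappa_{ij}$ by
$$\kappa_{ij}+\frac{\kappa_{ia}w_a\kappa_{aj}}{1-\kappa_{aa}w_a}.$$
A bound $P$ on these columns is thereby replaced by $P/(1-Pw_a)$. In other words, $1/P$ decreases by $w_a$. For large $L$, the total weight of the panel is at most $1/(4P_0)$, so $P\le\frac43P_0$ throughout the panel.

Each diagonal pivot is therefore at least $2/3$, while the other entries in its column are at most $1/3$ in absolute value. By induction over the panels, there is no interchange in the first $n/2$ steps.

*Growth.* Take $T=2\ell$. The operator $A_E^{-1}-I$ has kernel $k_T$, so Theorem 2 and (13) give $\sup|k_T^h|\ge e^{cL}$. On the other hand, the definition of $k_T^h$ gives
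$$|k_T^h|\le1+CN\|\mathbf A_{\tau\tau}^{-1}\|.$$
This proves (b).

Let $\tau'$ be the second half of the indices, $\mathbf B:=\mathbf A^{-1}$, and $\mathbf C$ the Schur complement after $n/2$ steps. Block inversion gives
$$\mathbf A_{\tau\tau}^{-1}=\mathbf B_{\tau\tau}-\mathbf B_{\tau\tau'}\mathbf C\,\mathbf B_{\tau'\tau}. \tag{14}$$
By (b) and (11), $\|\mathbf C\|\ge e^{cL}$, with a smaller $c$.

Every weight is at least $chL^{-2}$. Hence $\|\mathbf C\|$ exceeds the largest absolute entry of $\mathbf C$ by at most a power of $L$. The entries of $\mathbf A$ are at most $2$ in absolute value, and $n\asymp L^5$. This proves (c). ∎

**Remark 3.** The set $\tau$ is a child of the root in the tree obtained by bisecting the index vector, as in [4]. Suppose $\|\mathbf A-\mathbf A_\epsilon\|\le\epsilon\le cL^{-2}$. By (b), the pivot block $(\mathbf A_\epsilon)_{\tau\tau}$ is either singular or has an inverse of norm at least $(\epsilon+e^{-cL})^{-1}$.

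In the second case, apply (14) to $\mathbf A_\epsilon$. Its Schur complement is $(\mathbf A_\epsilon)_{\tau'\tau'}-\mathcal L_{\tau'}\mathbf S_{\tau'\tau}\mathbf Z_\tau\mathbf S_{\tau\tau'}\mathcal R_{\tau'}$, so
$$\Gamma^4\|\mathbf Z_\tau\|\ge cL^{-4}(\epsilon+e^{-cL})^{-1}-CL.$$
This lower bound on the scattering matrix grows as the compression tolerance is tightened.

## 6 Conclusions

For the Laplace double-layer equation on a smooth, closed, connected boundary, no continuous pivot block is singular. The size of its inverse, however, is not governed by the conditioning of the full equation alone. Box clusters give polynomial bounds on every such geometry. Parameter intervals can give exponentially large inverses on a simple curve, and partial pivoting can fail to detect them. The quadtree and octree clustering of [1] therefore has a guarantee that clustering along a parametrization lacks.

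Several questions remain open. We have not optimized the polynomial exponents, and the mesh conditions in Corollary 1 and Theorem 3 are far more restrictive than those used in practice. Corollary 1 takes the global compression error $\epsilon$ and the bound $\Gamma$ as given, and is not a rounding error analysis. It does not cover one-sided QBX. Finally, the proofs rely on a scalar minimum principle, so the Helmholtz and Stokes equations require other methods.

## Appendix A: Consistency with Grid Size

*Proof of Lemma 1.* Fix a node $x$ with radius $r$ and a point $y\in\Sigma$, and let $s=|x-y|$. Then
$$k(x+t\nu_x,y)=\frac2{\omega_d}\,\frac{(x-y)\cdot\nu_y+t\,\nu_x\cdot\nu_y}{\big(s^2+t^2+2t(x-y)\cdot\nu_x\big)^{d/2}}.$$
For complex $t$ with $|t\mp r|\le r/2$, we have $\operatorname{Re}(s^2+t^2)\ge s^2+r^2/8$. By (2), for small $r$,
$$k(x+t\nu_x,y)=\frac2{\omega_d}\,\frac{t\,\nu_x\cdot\nu_y}{(s^2+t^2)^{d/2}}+O\big((s+r)^{2-d}\big).$$
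The first term is odd in $t$ and cancels in (4). Cauchy's estimates for the remainder give
$$|\tilde k(x,y)|\le C(s+r)^{2-d}.$$
For $s\ge4r$, Taylor's theorem gives
$$|\tilde k(x,y)-k(x,y)|\le Cr^{p+1}s^{-d-p}\le Chs^{-d}.$$
Both bounds also hold if $d=2$ and $\tilde k=k$.

Now let $k_h$ be the kernel of $K_h$, let $x,y\in\Sigma$ be arbitrary, and again write $s=|x-y|$. If $s\le\sqrt h$, both $k_h(x,y)$ and $k(x,y)$ are $O(s^{2-d})$.

If $s>\sqrt h$, we replace $x$ and $y$ by the nodes of their cells, which are within distance $h$. Using (2), the Taylor bound above and $w_j/|\Sigma_j|=1+O(h)$, we obtain
$$|k_h(x,y)-k(x,y)|\le Ch(s^{-d}+1).$$
Integrating in $x$ gives
$$\sup_{y\in\Sigma}\int_\Sigma|k_h(x,y)-k(x,y)|\,dS_x\le C\sqrt h+Ch\big(h^{-1/2}+N\big)\le CN\sqrt h.\qquad∎$$
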